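# 'Ideal judgment' of grammaticality: The cost of yes/no answers from positive evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Chater and Vitányi (2007) showed that an ideal learner's expected overgeneralization and undergeneralization are both at most linear in the complexity $K$ of its linguistic source. Their errors are graded. We ask how far their results extend to a learner that must accept or reject each possible next word. Sources are generated by monotone machines over a finite vocabulary. The learner errs by accepting a word of probability zero, or by rejecting the word that is then spoken.

For every learner, computable or not, a linear bound on expected overgeneralizations forces a positive rate of undergeneralizations on some i.i.d. source. With a bound of order $K^{d+1}$, the optimal expected number of undergeneralizations in $n$ words has order $n/(\log n)^d$. One uncomputable learner does keep both expected totals finite on every source. The best bound on their sum is a busy beaver function relative to the halting problem, and we give a sharp criterion for its argument. Finally, a learner with the ideal learner's computational power can make finitely many errors almost surely on every computable measure, but cannot have finite expected error on all of them.

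*Keywords:* Learnability; Grammaticality judgments; Overgeneralization; Kolmogorov complexity; Busy beaver

## 1. Introduction

Speakers of English reject *I enjoy to sing*, yet accept countless sentences that they have never heard. Can this ability be acquired by listening alone? The learner must separate what is forbidden from what is merely rare, and both show up in the input as absence.

Chater and Vitányi (2007) gave a very general positive answer. Their ideal learner predicts with Solomonoff's universal distribution $\lambda$, and its input comes from an arbitrary computational source $\mu$. Their overgeneralization theorem bounds the total probability that the learner gives to ungrammatical words. Their soft undergeneralization theorem bounds the number of spoken words whose probability it badly underestimates. Both bounds hold in expectation and are proportional to the complexity $K(\mu)$ of the source.

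Neither theorem requires the learner to rule anything out. Indeed, $\lambda$ gives every continuation positive probability. Can the two theorems be strengthened so that they hold for the same yes/no judgments?

We show that they cannot, and determine the cost of keeping either one. Keeping the linear overgeneralization bound costs a positive rate of undergeneralization. Keeping the linear undergeneralization bound makes the overgeneralization bound grow faster than every computable function. The qualitative conclusion does survive: there is a learner whose expected total of yes/no errors is finite on every source. But no algorithm can extract such a learner from $\lambda$.

These are worst-case results about a broad class of artificial sources. They identify the limits of an argument that assumes only computability, and do not show that English is hard for children.

*Judgment from positive evidence* describes the framework. *The trade-off theorem* relates the two kinds of error. *Judging with finitely many errors* finds the optimal bounds when both totals must be finite. *What the ideal learner can compute* separates almost sure success from success in expectation. *The learnability of grammaticality reconsidered* compares the results with earlier work. Three lemmas are proved in the Appendices.

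## 2. Judgment from positive evidence

### 2.1. The class of inputs

Fix a finite vocabulary $A$ containing the words 0 and 1. A *source* $\mu$ is the output distribution of a monotone Turing machine fed with fair coin flips. We write $\mu(x)$ for the probability that the output, or *text*, begins with $x$, and put $\mu(a|x)=\mu(xa)/\mu(x)$.

A source is a *computable measure* if its text is almost surely infinite. An algorithm that approximates the values $\mu(x)$ of a measure to any requested precision can be converted effectively into a machine generating that measure. All our lower bounds use computable measures on the words 0 and 1.

The *language* of $\mu$ is $\{x:\mu(x)>0\}$. Its *exits* are

$$X(\mu)=\{xa:\ \mu(x)>0,\ \mu(xa)=0\}.$$

No exit is a proper prefix of another. Our upper bounds remain valid if some strings of probability zero are also counted as grammatical.

Let $K(\mu)$ be the length of the shortest self-delimiting program that makes the universal monotone machine simulate $\mu$. The output distribution $\lambda$ of that machine satisfies, for every event $E$,

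$$\lambda(E)\ge 2^{-K(\mu)}\mu(E). \tag{1}$$

We also use programs $p$ that need not be self-delimiting. Let $\mu_p$ be the source whose machine code is printed by $p$, or the silent source if $p$ prints none. The plain complexity $C(\mu)$ is the least length $|p|$ with $\mu_p=\mu$. It differs from $K(\mu)$ by at most a logarithmic term. These facts are standard (Li & Vitányi, 1997). We write $\log$ for the binary logarithm.

### 2.2. Measuring judgments

A *judge* is any function $J(a|x)\in[0,1]$, giving the probability of accepting the word $a$ after hearing $x$. It need not be computable. Its expected error totals are

$$\mathrm{Over}(\mu)=\sum_{xa\in X(\mu)}\mu(x)J(a|x),\qquad 
\mathrm{Under}(\mu)=\sum_{x,a}\mu(xa)\bigl(1-J(a|x)\bigr). \tag{2}$$

We write $\mathrm{Under}_n(\mu)$ for the contribution of the first $n$ words.

Like Chater and Vitányi, we count undergeneralization only on the word that is spoken. Counting every rejected grammatical word would make finite error trivially impossible. On the source that says $000\ldots$, a successful judge must eventually reject 1. But that same text has positive probability under the source whose $n$th word is independently 1 with probability $2^{-n}$, and for this source 1 is always grammatical.

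### 2.3. The graded bounds

We need the two theorems of Chater and Vitányi in the following form. Appendix A recalls the argument.

**Graded error lemma.** *For every source $\mu$,*

$$\sum_{xa\in X(\mu)}\mu(x)\lambda(a|x)\le K(\mu),\qquad 
\sum_{x,a:\ \mu(a|x)\ge 8\lambda(a|x)}\mu(xa)\le K(\mu). \tag{3}$$

## 3. The trade-off theorem

Suppose that we relax the overgeneralization bound from $K$ to $K\,h(K)$. How much undergeneralization does this save? The answer is governed by

$$\psi_\gamma(n)=\min_{k\ge1}\left(2^{\gamma k}+\frac{n}{h(k)}\right).$$

**Trade-off theorem.** *Let $h$ be a computable nondecreasing function from positive integers to positive integers.*

*(a) There is a judge such that, for all sources $\mu$ and all $n$,*

$$\mathrm{Over}(\mu)\le K(\mu)\,h(K(\mu)) \tag{4}$$

*and $\mathrm{Under}_n(\mu)\le K(\mu)+8|A|\,\psi_1(n)$.*

*(b) For every rational $\varepsilon\in(0,1/2]$ there is a computable measure $\nu$, with independent words, such that every judge satisfying (4) on all computable measures has*

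$$\mathrm{Under}_n(\nu)\ge\frac{\varepsilon}{3072}\,\psi_{1-\varepsilon}(n)$$

*for all sufficiently large $n$. If $h$ is constant, then $\nu$ is i.i.d.*

Evaluating $\psi_\gamma$ gives the following table. Here $c$ and $d$ are positive integers, $\alpha$ is a positive rational, and the source is fixed while $n$ grows.

| Overgeneralization bound | Best guarantee for $\mathrm{Under}_n$ over all sources |
|---|---|
| $cK$ | order $n/c$ |
| $cK^{d+1}$ | order $n/(\log n)^d$ |
| $K\lceil 2^{\alpha K}\rceil$ | $O(n^{1/(1+\alpha)})$, and no smaller exponent |
| any computable function of $K$ | unbounded |

**Proof of (a).** Reject $a$ after $x$ exactly when some source $\rho$ satisfies

$$xa\in X(\rho)\quad\text{and}\quad\lambda(a|x)\le 1/h(K(\rho)).$$

An accepted exit of $\mu$ has $\lambda(a|x)>1/h(K(\mu))$. The first bound in (3) therefore gives (4).

Now fix $k$. A text passes through at most one exit of each $\rho$, and at most $2^k$ sources have $K(\rho)\le k$. These sources cause at most $2^k$ undergeneralizations.

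Every other rejected word has $\lambda(a|x)\le1/h(k)$. Those with $\mu(a|x)\ge8\lambda(a|x)$ contribute at most $K(\mu)$, by (3). The rest have $\mu(a|x)<8/h(k)$, so they contribute at most $8|A|n/h(k)$ in $n$ steps. Minimizing over $k$ proves (a). □

**Proof of (b).** The idea is to overlay many simple rules, each forbidding 1 at a few positions. Most rules are soon refuted by $\nu$. But at a typical position some survive by chance, and (4) obliges the judge to respect them.

*Step 1: The source.* Put $\gamma=1-\varepsilon$. For large $k$, let

$$m=2k\,h(k),\qquad \theta=\frac{\varepsilon}{8h(k)},\qquad D=\lceil2^{\varepsilon k/2}\rceil,$$

and let $r$ be the least prime between $2^{\gamma k}/(16k)$ and $2^{\gamma k}/(8k)$. Choose $k_0$ so that, for all $k\ge k_0$, this prime exists and $D\le r$.

The text of $\nu$ consists of blocks $k=k_0,k_0+1,\ldots$. Block $k$ has $mr$ words, each independently 1 with probability $\theta$ and otherwise 0. Its length is at most $h(k)2^{\gamma k}/4$. Since $\gamma\ge1/2$, summing a geometric series shows that block $k$ ends by position $h(k)2^{\gamma k}$.

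*Step 2: The rules.* Label the positions of block $k$ by pairs $(i,v)$, where $0\le i<m$ and $v$ is a residue modulo $r$. Consider the $rD$ lines

$$S=\{(i,\ v+bi \bmod r):0\le i<m\},\qquad 0\le v<r,\quad 0\le b<D.$$

Every position lies on exactly $D$ lines. Two distinct lines through $(i,v)$ meet only where the first coordinate is congruent to $i$ modulo $r$. They therefore share at most $m/r$ further positions.

Let $\mu_S$ be $\nu$ with the words on $S$ set to 0. For large $k$,

$$K(\mu_S)\le\log(rD)+O(\log k)\le(1-\varepsilon/2)k+O(\log k)\le k.$$

Hence $\mathrm{Over}(\mu_S)\le m/2$. Let $R_t$ be the judge's probability of rejecting 1 at position $t$, as a function of the preceding text. Then

$$\sum_{t\in S}\mathbb E_{\mu_S}R_t\ge m/2. \tag{5}$$

*Step 3: Transferring the rejections to $\nu$.* We use the usual second-moment comparison between a mixture and a reference distribution. The likelihood ratio of $\mu_S$ to $\nu$, for the text before $t$, is

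$$W_{S,t}=\prod_{s\in S,\ s\text{ before }t}\frac{\mathbf 1[\text{word }s\text{ is }0]}{1-\theta}.$$

Let $W_t$ be its average over the $D$ lines through $t$. Summing (5) over all lines and dividing by $D$ gives

$$\sum_t\mathbb E_\nu[W_tR_t]\ge mr/2. \tag{6}$$

If $S$ and $S'$ share $l$ positions before $t$, then $\mathbb E_\nu[W_{S,t}W_{S',t}]=(1-\theta)^{-l}$. Also $(1-\theta)^{-m}\le2^{2\theta m}\le D$. Consequently

$$\mathbb E_\nu W_t^2\le\frac{(1-\theta)^{-m}}{D}+(1-\theta)^{-m/r}\le1+D^{1/r}\le3.$$

Apply Cauchy–Schwarz to (6), using $R_t^2\le R_t$. This yields $\sum_t\mathbb E_\nu R_t\ge mr/12$.

*Step 4: Counting errors.* At each position, 1 is spoken with probability $\theta$, whatever the past. The expected number of undergeneralizations in block $k$ is thus at least

$$\frac{\theta mr}{12}=\frac{\varepsilon kr}{48}\ge\frac{\varepsilon\,2^{\gamma k}}{768}.$$

Given large $n$, take the largest $k$ with $h(k)2^{\gamma k}\le n$. Block $k$ lies within the first $n$ words. Using $k+1$ in the definition of $\psi_\gamma$ gives $\psi_\gamma(n)\le2\cdot2^{\gamma(k+1)}\le4\cdot2^{\gamma k}$. This proves (b). □

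Every language used in this lower bound is finite-state, since it merely forbids 1 at finitely many positions.

## 4. Judging with finitely many errors

No computable overgeneralization bound is compatible with finite undergeneralization on all sources. One might conclude that the two totals cannot both be finite. In fact they can.

Let $H$ be the halting set. Write $B(m)$ for the largest integer printed by a halting plain program of at most $m$ bits. Write $B'(m)$ for the same quantity when programs may consult $H$. The function $B$ outgrows every computable function, and $B'$ outgrows every function computable from $H$, including $B$.

**Finite error theorem.** *Let $g:\mathbb N\to\mathbb N$ be computable and nondecreasing. There exist a judge and a constant $c$ such that*

$$\mathrm{Over}(\mu)+\mathrm{Under}(\mu)\le B'\bigl(k+g(k)+c\bigr)\quad\text{for all sources with }C(\mu)\le k\text{ and all }k \tag{7}$$

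*if and only if $\sum_k2^{-g(k)}<\infty$. Convergence is necessary even if (7) is required only for computable measures with finite-state languages.*

Thus $B'(k+\log k+2\log\log k+O(1))$ is attainable, and $B'(k+\log k+O(1))$ is not.

### 4.1. The upper bound: waiting

The successful judge puts each hypothesis on probation. Once its probation ends, the judge obeys its prohibitions until the text refutes it. Probation must be long enough that later refutations are rare.

**Waiting lemma.** *Let the oracle $Z$ be empty or $H$. Let $X_p$, indexed by binary strings $p$, be prefix-free sets of nonempty word strings, uniformly enumerable with oracle $Z$. Let $g$ be computable and nondecreasing. There are integers $T_k\ge k$ with these properties.*

*(i) A fixed algorithm with oracle $Z$ computes $k$ and $T_k$ from a suitable string of $k+g(k)$ bits. The whole sequence $(T_k)$ is computable from the halting problem relative to $Z$.*

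*(ii) The judge that rejects $a$ after $x$ exactly when $xa\in X_p$ and $|xa|>T_{|p|}$ for some $p$ satisfies, for every source,*

$$\mathrm{Under}(\mu)\le\sum_{k\ge0}\min\{2^k,\ 2^{K(\mu)-g(k)}\}. \tag{8}$$

The proof is in Appendix B.

**Proof of sufficiency.** Apply the lemma with $Z=H$ and $X_p=X(\mu_p)$. These sets are uniformly decidable from $H$, because the condition $\mu_p(x)>0$ is computably enumerable.

Suppose $C(\mu)=k$. After $T_k$ words, the judge rejects every exit of $\mu$. Hence

$$\mathrm{Over}(\mu)\le|A|\,T_k. \tag{9}$$

Since $K(\mu)\le2k+O(1)$ and the series converges, (8) gives $\mathrm{Under}(\mu)\le c_14^k$ for a fixed integer $c_1$. By (i), the integer $|A|T_k+c_14^k$ is printed by a program of $k+g(k)+O(1)$ bits with oracle $H$. This proves (7) when $C(\mu)=k$, and monotonicity covers $C(\mu)<k$. □

### 4.2. A sparse source and its pauses

The remaining lower bounds use one source $\sigma$. Its text consists of blocks $j=1,2,\ldots$ of lengths

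$$\ell_j=2^{j^2+2j}.$$

In block $j$, each word is independently 1 with probability $1/\ell_j$ and otherwise 0.

A *$j$-context* is a binary string filling blocks $1,\ldots,j-1$. For a given judge, let $u_j(x)$ be the expected number of undergeneralizations in block $j$ under $\sigma$, given the context $x$. Put $u_j=\sum_x\sigma(x)u_j(x)$, so that $\mathrm{Under}(\sigma)=\sum_ju_j$.

We shall modify $\sigma$ by inserting *pauses*, during which 1 is forbidden. The difficulty is that we want to place the pauses with the help of $H$, while the source remains computable. For this we use the classical method of true stages (Dekker, 1954; Soare, 1987).

Let $\eta_1,\eta_2,\ldots$ be a computable enumeration of $H$ without repetition. Stage $j$ is *true* if $\eta_t>\eta_j$ for all $t>j$. There are infinitely many true stages, since the least value in any tail of the enumeration occurs at one.

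An oracle computation is *visible* at stage $j$ if, with oracle $\{\eta_1,\ldots,\eta_j\}$, it halts within $j$ steps and queries only numbers below $\eta_j$. Visibility is decidable. At a true stage, a visible computation is a correct computation with oracle $H$. Every halting computation with oracle $H$ is visible at all sufficiently late true stages.

A *schedule* is an ordinary algorithm that is fed increasing stages $j$, each with the $j$-context of a growing text. After each input it must return a number in $\{0,1,1/2,\ldots,2^{-j}\}$. For true $j$, let $q_j(x)$ be its answer when it has been fed exactly the true stages up to $j$, along the context $x$. The corresponding pause is the first $q_j(x)\ell_j$ positions of block $j$.

**Pause lemma.** *From a schedule one can effectively obtain a computable measure $\mu$ whose language consists of the binary strings with no 1 in any pause. For every judge, every true $j$, and every set $V$ of $j$-contexts in this language,*

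$$\sum_{x\in V}\sigma(x)q_j(x)\le3\sum_{x\in V}\sigma(x)u_j(x)+4^{-j}\,\mathrm{Over}(\mu). \tag{10}$$

The proof is in Appendix C. Informally, a judge that accepts 1 during a pause pays under $\mu$, and a judge that rejects it pays under $\sigma$.

Suppose the schedule ignores the text and $\sum_{j\text{ true}}q_j\le1/2$. Under $\sigma$, pause $j$ contains a 1 with probability at most $q_j$. The $j$-contexts in the language therefore have total probability at least $1/2$, and (10) gives

$$q_j/2\le3u_j+4^{-j}\,\mathrm{Over}(\mu)\qquad(j\text{ true}). \tag{11}$$

### 4.3. The lower bound

**Proof of necessity.** Assume (7) for computable measures with finite-state languages, and absorb $c$ into $g$. In particular, $\sum_ju_j<\infty$.

*Step 1: One short source watches many longer programs.* Fix a large constant $b\ge2$. For $k>b$, divide the programs of length at most $k+g(k)$ effectively into $2^{k-b}$ groups of at most $2^{g(k)+b+1}$ programs each. Index the groups by strings $y$ of length $k-b$, and put

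$$\delta_k=2^{-g(k)-b-2}.$$

The schedule for $y$ acts only at stages whose rank in its input sequence is an odd multiple of $2^k$. At such a stage $j$, provided $2^{-j}\le\delta_k$, it looks for an unmarked program in its group with a visible output at most $j$. If there is one, it marks the first and returns $\delta_k$. In all other cases it returns 0.

The answers sum to at most $1/2$, so (11) applies. There are finitely many pauses, at fixed positions, so the resulting measure $\mu^y$ has a finite-state language. The strings $b$ and $y$ determine $k$ and the schedule. Thus, for a sufficiently large choice of $b$,

$$C(\mu^y)\le k-b+2\log b+O(1)\le k.$$

*Step 2: Each $k$ forces errors on $\sigma$.* Choose the group containing a program that prints $B'(k+g(k))$ with oracle $H$. The group is finite, so this program is marked at some true stage $j=j_k$. By (7) and the marking rule,

$$\mathrm{Over}(\mu^y)\le B'(k+g(k))\le j.$$

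Since $2^{-j}\le\delta_k$, we have $j\ge4$ and $4^{-j}j\le\delta_k/4$. Now (11) gives $u_{j_k}\ge\delta_k/12$.

*Step 3: Summation.* The rank condition makes the stages $j_k$ distinct. Therefore

$$\sum_{k>b}2^{-g(k)}\le12\cdot2^{b+2}\sum_ju_j<\infty.\qquad\square$$

### 4.4. Keeping the linear undergeneralization bound

The trade-off theorem gave the cost of keeping the first bound of Chater and Vitányi. Keeping the second requires an exponentially larger argument of $B'$ than in (7).

**Cautious judge theorem.**

*(a) There are a judge and a constant $c$ such that every source, with $k=C(\mu)$, satisfies*

$$\mathrm{Under}(\mu)\le2K(\mu),\qquad\mathrm{Over}(\mu)\le B'(2^k+k+c).$$

*(b) Suppose that, for some constant $\beta>0$, a judge satisfies $\mathrm{Under}(\mu)\le\beta K(\mu)$ on all computable measures. Then there is $c'>0$ such that, for every large $k$, some computable measure with $C(\mu)\le k$ has*

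$$\mathrm{Over}(\mu)>B'(\lfloor c'2^k\rfloor).$$

**Proof.** For (a), use the judge of Section 4.1 with $g(k)=2^k$. In (8), the terms with $2^k\le K(\mu)$ total at most $2K(\mu)-1$. The remaining terms total at most 1. The other bound follows from (9) and property (i).

For (b), we let the text itself supply a long program. A *tag* is a string $z=1^{|p|}0p$. A text begins with at most one tag.

Fix a large constant $b$, and read each string $y$ of length $k-b$ as an integer. The schedule for $y$ returns 1 at the first input stage $j$ meeting these conditions, and returns 0 at all other stages:

- the rank of $j$ in the input sequence is congruent to $y$ modulo $2^{k-b}$;
- the $j$-context begins with a tag $z=1^{|p|}0p$ such that $\sigma(z)\ge2^{-j}$;
- the program $p$ has a visible output at most $j$.

If $b$ is large enough, the resulting measures have $C(\mu^y)\le k$.

Let $m=\lfloor 2^{k-b}/(24\beta)\rfloor$, and suppose that $\mathrm{Over}(\mu^y)\le B'(m)$ for every $y$. Let $z$ be the tag of a program of at most $m$ bits that prints $B'(m)$ with oracle $H$.

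On texts beginning with $z$, the schedule for $y$ pauses at a single true stage $j_y\ge B'(m)$. This stage does not depend on the rest of the text, and different $y$ give different stages. Apply (10) with $j=j_y$ and with $V$ the set of all $j$-contexts extending $z$. Since $4^{-j}j\le\sigma(z)/2$, we obtain

$$\sum_{x\in V}\sigma(x)u_j(x)\ge\sigma(z)/6.$$

Let $\sigma_z$ be $\sigma$ conditioned on beginning with $z$. Summing over $y$ gives

$$2^{k-b}/6\le\mathrm{Under}(\sigma_z)\le\beta K(\sigma_z)\le\beta(2m+O(1))\le2^{k-b}/12+O(1).$$

This is impossible for large $k$. □

Part (b) applies directly to predictors. Any predictor defines a judge that accepts exactly the words given positive probability. A spoken word given probability zero is a soft undergeneralization by every factor. So if a predictor obeys the soft undergeneralization theorem, (b) bounds from below how often it gives an ungrammatical word positive probability.

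## 5. What the ideal learner can compute

The values of $\lambda$ can be computed to any precision from $H$. Any judge obtained by an algorithm that consults approximations to these values is therefore $H$-computable. The judge of Section 4.1 uses a stronger oracle. Is this necessary? It depends on whether we ask for finitely many errors almost surely or in expectation.

**Halting oracle theorem.**

*(a) There is an $H$-computable judge with $\mathrm{Under}(\mu)\le2K(\mu)$ for every source, which almost surely makes finitely many errors on every computable measure. It also has $\mathrm{Over}(\mu)<\infty$ for every source with a decidable language.*

*(b) Every $H$-computable judge has $\mathrm{Under}(\sigma)=\infty$, or has $\mathrm{Over}(\mu)=\infty$ for some computable measure $\mu$.*

**Proof of (a).** Regard each $p$ as a partial yes/no algorithm on word strings. Let $X_p$ contain the nonempty strings on which $p$ answers no, while answering yes on all their shorter nonempty prefixes. These sets are prefix-free and uniformly enumerable.

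Apply the waiting lemma with the empty oracle and $g(k)=2^k$. As above, $\mathrm{Under}(\mu)\le2K(\mu)$. The judge is $H$-computable, because $H$ computes $(T_k)$ and decides the sets $X_p$, and only programs with $|p|<|xa|$ affect the verdict on $xa$.

Let $Y$ be any decidable set of nonempty strings containing all strings of $\mu$-probability zero. Let $p$ be a total algorithm that answers no exactly on $Y$. Along a text with no prefix in $Y$, every ungrammatical continuation belongs to $X_p$. Such a text produces at most $|A|T_{|p|}$ overgeneralizations.

If the language is decidable, take $Y$ to be its complement. If $\mu$ is a computable measure, fix a rational $\delta>0$. By approximating $\mu$, we can choose $Y$ so that all its members satisfy $\mu(y)\le\delta(2|A|)^{-|y|}$. The text then has a prefix in $Y$ with probability at most $\delta$. Since $\delta$ is arbitrary, infinitely many overgeneralizations have probability zero. □

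**Proof of (b).** Suppose $\sum_ju_j<\infty$, and fix $j_0$ with $\sum_{j\ge j_0}u_j\le1/96$.

Each $u_j$ is a finite sum of values $1-J(a|x)$ with rational coefficients, and so is uniformly $H$-computable. Hence there is a test with oracle $H$ that, given $j$ and a rational $\delta>0$, always halts with one of two answers:

- *high*, which guarantees $u_j\ge\delta/24$;
- *low*, which guarantees $u_j\le\delta/12$.

Define a schedule as follows, starting with $\delta=1/8$. At the next input stage $j\ge j_0$ with $2^{-j}\le\delta$, return $\delta$. Call this a *trial*. Then wait until the test on $(j,\delta)$ is visible, halve $\delta$ if its answer is low, and repeat. Outside trials, return 0.

Along the true stages, every test is eventually visible and correct, so there are infinitely many trials. The values returned at low trials total at most $1/8+1/16+\cdots=1/4$. Those returned at high trials total at most $24\sum_{j\ge j_0}u_j\le1/4$. Thus (11) applies to the resulting measure $\mu$.

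Infinitely many trials are low, since otherwise $\delta$ would stabilize and the returned values would have infinite sum. At a low trial, (11) gives

$$\mathrm{Over}(\mu)\ge4^j(\delta/2-\delta/4)\ge2^{j-2}.$$

As $j$ can be arbitrarily large, $\mathrm{Over}(\mu)=\infty$. □

For the judge in (a), the infinite expectation must come from rare texts. The absence of a computable bound, however, also affects typical texts. Take any judge with $\mathrm{Under}(\sigma)<\infty$, and let $\mu$ be $\sigma$ with block $j=B(k)$ set to zero. Then $C(\mu)\le k+O(1)$. By inequality (C.2) below, the expected fraction of that block in which the judge rejects 1 is at most $3u_j$. With probability at least $1-6u_j$, which tends to 1 as $k$ grows, it therefore overgeneralizes at least $\ell_j/2\ge B(k)$ times.

## 6. The learnability of grammaticality reconsidered

### 6.1. Prediction vs. judgment

The closest earlier results are those of Chater and Vitányi (2007), which build on Solomonoff (1978). Lattimore, Hutter and Gavane (2011) proved that the normalized universal predictor's probability for a forbidden bit tends to zero along every text obeying a decidable constraint. Bauwens and Kuznetsov (2026) showed that the sum of these probabilities can diverge, although the sum of their $\gamma$th powers converges for every $\gamma>1$.

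These results measure the probability that one predictor wastes. Our lower bounds concern yes/no decisions, and those of Sections 3 and 4 hold for every learner. The threshold in Section 3 resembles the truncation of a language model, which Hewitt, Manning and Liang (2022) interpret as recovering the support of the true distribution. Helmbold, Littlestone and Long (2000) studied trade-offs between two kinds of mistake when correct labels are available as feedback. Our judge is never told that it has overgeneralized.

### 6.2. Identification and generation

Gold (1967) proved that sufficiently rich classes of languages cannot be identified from arbitrary texts. Positive results hold for suitable effective classes of distributions (Angluin, 1988; Vitányi & Chater, 2017), although no algorithm identifies all computable measures (Bienvenu, Monin, & Shen, 2014). With dependent data, even finding a measure for which the text is typical does not determine the language, as the example in Section 2.2 shows. The waiting judge need not choose among such measures, because it eventually obeys every hypothesis that survives.

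Work on generation in the limit (Kleinberg & Mullainathan, 2024) has found a related tension. Kalavasis, Mehrotra and Velegkas (2025) show, for i.i.d. sentences and a broad class of generators, that exact coverage fails on collections that are not identifiable. Kleinberg, Peale and Reingold (2026) bound the number of invalid strings that a generator produces. Here the input may have arbitrary computable dependencies, and omissions are weighted by their probability of being spoken. Under this criterion finite error is attainable for all sources. To our knowledge, neither this fact nor its optimal cost was previously established.

### 6.3. Open questions

The trade-off theorem is tight up to constant factors for polynomial bounds, and in the exponent for exponential bounds. For rapidly growing $h$ it leaves a gap between $\psi_1$ and $\psi_{1-\varepsilon}$. Can this gap be closed?

The source $\sigma$ is also far from stationary. Some use of arbitrarily rare words is necessary. If all nonzero conditional probabilities are at least a known $\theta$, then (3) shows that rejecting exactly when $\lambda(a|x)\le\theta/8$ gives $\mathrm{Over}(\mu)\le8K(\mu)/\theta$ and $\mathrm{Under}(\mu)\le K(\mu)$. Which weaker assumptions on rare words still allow polynomial bounds on both errors?

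## 7. Conclusion

Positive evidence from a computational source contains enough information for a learner to accept or reject next words with finite expected error. But the two linear bounds available for graded prediction cannot hold together for these judgments, and no computable bounds can replace both. An argument that categorical judgments are learnable from a reasonable amount of data therefore needs an assumption beyond computability of the input.

## Appendix A. Proof of the graded error lemma

Pad finite texts with an extra symbol, so that $\mu$ and $\lambda$ become measures on infinite sequences. By (1), the Kullback–Leibler divergence between their distributions on the first $n$ symbols is at most $K(\mu)\ln2$. The chain rule, with $n\to\infty$, gives

$$\sum_x\mu(x)\sum_a\left(s\ln\frac st-s+t\right)\le K(\mu)\ln2,\qquad s=\mu(a|x),\quad t=\lambda(a|x).$$

The added terms $-s+t$ sum to zero over $a$. Each bracket is nonnegative. It equals $t$ when $s=0$, and is at least $s$ when $s\ge8t$. Both bounds in (3) follow. □

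## Appendix B. Proof of the waiting lemma

We use the familiar relation between busy beaver functions and the convergence of enumerable series (see Andreev, 2016). Put

$$\alpha_k=\sum_{|p|=k}\ \sum_{y\in X_p}\lambda(y).$$

Each $X_p$ is prefix-free, so $\alpha_k\le2^k$. With oracle $Z$, we can approximate $\alpha_k$ from below, uniformly in $k$.

Let $i$ be the largest integer with $0\le i<2^{k+g(k)}$ such that $i=0$ or $i2^{-g(k)}<\alpha_k$. Then $\alpha_k\le(i+1)2^{-g(k)}$.

Write $i$ using exactly $k+g(k)$ bits. This length determines $k$, because $k+g(k)$ is strictly increasing. Given $i$, enumerate terms of the sum and approximate them from below until their total is at least $i2^{-g(k)}$. Let $T_k$ be the maximum of $k$ and the lengths of the strings used. The halting problem relative to $Z$ finds $i$ by finitely many queries. This proves (i).

By construction,

$$\sum_{|p|=k}\ \sum_{y\in X_p,\ |y|>T_k}\lambda(y)\le2^{-g(k)}.$$

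The same sum with $\mu$ in place of $\lambda$ bounds the expected undergeneralizations caused by indices of length $k$. It is at most $2^{K(\mu)-g(k)}$ by (1), and at most $2^k$ by prefix-freeness. Summing over $k$ proves (ii). □

## Appendix C. Proof of the pause lemma

Let $s(j)$ be the least $t>j$ with $\eta_t<\eta_j$, with $s(j)=\infty$ when $j$ is true. Put $w_j=2^{-s(j)}$. These numbers are uniformly computable: checking $N$ stages either finds $s(j)$ or shows that $w_j<2^{-N}$. Moreover, $w_j=0$ exactly when $j$ is true.

If $j$ is true and $i<j$ is not, then $s(i)\le j$. For if $s(i)>j$, then $\eta_j<\eta_{s(i)}<\eta_i$, contradicting the minimality of $s(i)$.

For arbitrary $j$, feed the schedule the computable list $\{i\le j:s(i)>j\}$, along the $j$-context $x$. This list ends with $j$. Call the last answer $\hat q_j(x)$. When $j$ is true, the list consists of exactly the true stages up to $j$, so $\hat q_j(x)=q_j(x)$.

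Define $\mu$ one block at a time, given the context $x$. With probability $w_j$, draw block $j$ as $\sigma$ does. With probability $1-w_j$, set its first $\hat q_j(x)\ell_j$ words to 0 and draw the rest as $\sigma$ does. This is a computable measure, obtained effectively from the schedule. It has the stated language, since $w_j>0$ at every stage that is not true.

Now let $j$ be true and $x\in V$. Compare the conditional probabilities of the blocks of $x$ under $\mu$ and $\sigma$. At an earlier true stage, $x$ respects the pause, so their ratio is at least 1. At any other stage $i<j$, it is at least $w_i\ge2^{-j}$. Hence

$$\mu(x)\ge2^{-j^2}\sigma(x). \tag{C.1}$$

Under $\sigma$, block $j$ begins with $0^t1$ with probability $(1-1/\ell_j)^t/\ell_j\ge1/(3\ell_j)$, for $0\le t<\ell_j$. Therefore

$$\frac1{\ell_j}\sum_{t<\ell_j}\bigl(1-J(1|x0^t)\bigr)\le3u_j(x). \tag{C.2}$$

Restricting this sum to $t<q_j(x)\ell_j$ and rearranging gives

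$$q_j(x)\le3u_j(x)+\frac1{\ell_j}\sum_{t<q_j(x)\ell_j}J(1|x0^t). \tag{C.3}$$

For these $t$, we have $\mu(x0^t)=\mu(x)$, and $x0^t1$ is an exit of $\mu$. By (2) and (C.1),

$$\sum_{x\in V}\sigma(x)\sum_{t<q_j(x)\ell_j}J(1|x0^t)\le2^{j^2}\,\mathrm{Over}(\mu).$$

Multiply (C.3) by $\sigma(x)$ and sum over $V$. Since $2^{j^2}/\ell_j=4^{-j}$, this gives (10). □
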